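# Projected reflected gradient method with small steps or restarts for pseudomonotone variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Cai, Tan and Dong proved that an inertial projected reflected gradient method with adaptive step size converges weakly for monotone Lipschitz variational inequalities. We extend their theorem to solvable problems whose operator is only pseudomonotone near the feasible set, Lipschitz on bounded sets and demiclosed at zero. The last condition is automatic in finite dimensions and for monotone operators. For such problems the unchanged method converges weakly when its initial step size is below a problem-dependent threshold. A planar example with a cycle of period four shows that this restriction cannot simply be dropped. A restarted version needs no knowledge of the threshold: for every initial step size it restarts finitely often and converges weakly. In both cases the convergence is R-linear if the operator is also strongly pseudomonotone on the feasible set.

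**Keywords** Projected reflected gradient method · Variational inequality · Pseudomonotone operator · Weak and linear convergence · Hilbert spaces

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem asks for $z\in C$ such that
$$\langle Az,u-z\rangle\ge0\qquad\forall u\in C.\tag{1}$$
Its solution set is denoted by $S$.

The classical method for (1) is Korpelevich's extragradient method [1],
$$v_n=P_C(u_n-\mu Au_n),\qquad u_{n+1}=P_C(u_n-\mu Av_n).\tag{2}$$
It uses two projections and two values of $A$ per iteration. Malitsky [2] halved both costs with the projected reflected gradient method
$$u_{n+1}=P_C\big(u_n-\mu A(2u_n-u_{n-1})\big),\tag{3}$$
which converges weakly when $A$ is monotone and $L$-Lipschitz and $0<\mu L<\sqrt2-1$.

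Variable step sizes and other extrapolation parameters were studied in [3–5]. Dong, He and Liu [6] and Iyiola and Shehu [7] added inertia, which leads to
$$\begin{cases}u_{n+1}=P_C(\omega_n-\mu_nAv_n),\\ v_{n+1}=u_{n+1}+\delta(u_{n+1}-u_n),\\ \omega_{n+1}=u_{n+1}+\theta(u_{n+1}-u_n).\end{cases}\tag{4}$$
Zhou, Cai, Tan and Dong [8] equipped (4) with a family of adaptive step-size rules. For Lipschitz operators they proved weak convergence under monotonicity [8, Theorem 1], and linear convergence under strong monotonicity and further parameter restrictions [8, Theorem 2]. The recent variants of Shehu [9] and of Chang, Li and Yang [10] also assume monotonicity.

Several other methods work beyond monotonicity. Pseudomonotone problems are treated in [11] for (2) and in [12] for Tseng's method. The golden ratio algorithm [13], which has the same cost as (3), also admits a relaxed monotonicity condition. These analyses use $\langle Av,v-z\rangle\ge0$ for $z\in S$ and *feasible* $v$.

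In (3) and (4) the point $v_n$ may be infeasible. The usual substitute is
$$\langle Av_n,v_n-z\rangle\ge\langle Az,v_n-z\rangle=(1+\delta)\langle Az,u_n-z\rangle-\delta\langle Az,u_{n-1}-z\rangle,\tag{5}$$
whose right side telescopes. The inequality in (5) uses monotonicity, and the definition of pseudomonotonicity gives no lower bound when the right side is negative. We know of no earlier convergence theorem for (3) or (4) for general constrained pseudomonotone problems.

This paper replaces (5) by an estimate for sums along the trajectory. Assume that $S\neq\emptyset$ and that $A$ is pseudomonotone near $C$, Lipschitz on bounded sets and demiclosed at zero, as made precise in Sect. 3. For all parameters $\delta,\theta,\varepsilon,\eta$ allowed in [8, Theorem 1], we prove the following.

- The algorithm of [8] converges weakly when $\mu_0$ is below a threshold depending on the problem and on a bound for the starting points (Theorem 1). This includes (3). The same theorem contains [8, Theorem 1], with no restriction on $\mu_0$ in that case.
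- The convergence is R-linear if $A$ is also strongly pseudomonotone on $C$ (Theorem 2). The additional parameter restrictions of [8, Theorem 2] are not needed.
- With a restart test, both conclusions hold for every initial step size, at the same cost per iteration (Theorem 3).

We also show that [8, Theorem 1] becomes false if "monotone" is merely replaced by "pseudomonotone".

Section 2 contains the inequalities for pseudomonotone operators that we need. Section 3 states the algorithm and the conditions, and Sect. 4 proves weak and linear convergence. The restarted algorithm is in Sect. 5, the counterexample in Sect. 6, and conclusions in Sect. 7.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $B(x,r)$ for a closed ball, and $t^\pm=\max\{\pm t,0\}$. Lipschitz constants are taken positive. The projection $P_C$ is nonexpansive, and $P_Cx$ is the unique point of $C$ with $\langle P_Cx-x,u-P_Cx\rangle\ge0$ for all $u\in C$.

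**Definition 1** The operator $A$ is called

(i) *pseudomonotone* on $U$ if, for $x,y\in U$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

(ii) *$\gamma$-strongly pseudomonotone* on $U$, where $\gamma>0$, if the same hypothesis implies $\langle Ay,y-x\rangle\ge\gamma\|y-x\|^2$;

(iii) *quasimonotone* on $U$ if, for $x,y\in U$, $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$.

Whenever a reference point $z$ is fixed, we put
$$g(x)=\langle Ax,x-z\rangle,\qquad h(x)=\langle Az,x-z\rangle.\tag{6}$$
The function $h$ is affine, and $h\ge0$ on $C$ if $z\in S$.

**Lemma 1** ([14, 15]) *Let $A$ be continuous and pseudomonotone on a nonempty closed convex set $U$. A point $w\in U$ solves the variational inequality on $U$ if and only if $\langle Ax,x-w\rangle\ge0$ for all $x\in U$. Such a point exists if $U$ is compact and finite-dimensional.*

The next lemma is a quantitative form of a familiar device, shifting a point along a value of $A$; compare [11].

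**Lemma 2** *Let $A$ be pseudomonotone and $L$-Lipschitz on a set containing $y$ and $B(x,r)$, where $r>0$. If $\langle Ax,y-x\rangle\ge0$, then*
$$\langle Ay,y-x\rangle\ge\|Ay\|\min\Big\{r,\ \frac{\langle Ax,y-x\rangle}{\|Ax\|+L\|x-y\|+Lr}\Big\}.$$

*Proof* We may assume $Ay\ne0$. Let $t$ be the minimum above and $x'=x+tAy/\|Ay\|$. Then
$$\langle Ax',y-x'\rangle\ge\langle Ax,y-x\rangle-t\|Ax\|-Lt(\|x-y\|+r)\ge0.$$
Hence $0\le\langle Ay,y-x'\rangle=\langle Ay,y-x\rangle-t\|Ay\|$. ∎

Our main geometric tool compares the ratio $g/h$ at two points. It comes from solving the variational inequality on a triangle. For the link between generalized monotonicity and solvability on polytopes, see John [16].

**Lemma 3** *Let $A$ be pseudomonotone and $L$-Lipschitz on the convex hull of $z,x,y$, and let $\sigma>0$. If $h(x)>0$ and $L\|y-x\|^2\le\sigma\langle Ax,y-x\rangle$, then*
$$g(y)\ge-(1+\sigma)\frac{g(x)}{h(x)}\,h(y)^-.$$

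*Proof* Since $g(x)\ge0$, we may assume $g(y)<0$. Then $y\neq x$ and $h(y)<0$. Moreover, $\zeta:=\langle Ax,y-x\rangle>0$ and $\langle Ay,y-x\rangle\le(1+\sigma)\zeta$.

Let the convex combination $w=\lambda_1z+\lambda_2x+\lambda_3y$ be given by Lemma 1 on the convex hull. Testing at $z$, $x$ and $y$ gives
$$\lambda_2h(x)\le\lambda_3|h(y)|,\qquad \lambda_3\zeta\le\lambda_1g(x),\qquad \lambda_1|g(y)|\le\lambda_2(1+\sigma)\zeta.$$
If one $\lambda_i$ vanished, all three would vanish. So we may multiply the three inequalities and cancel $\lambda_1\lambda_2\lambda_3\zeta$. ∎

We need two more elementary facts. For $\theta\ge0$ let $\Phi(x,y)=\|x\|^2-\theta\|y\|^2+2\theta\|x-y\|^2$, a standard function in the analysis of inertial methods. Then
$$\begin{gathered}\Phi(x,y)\ge(1-2\theta)\|x\|^2,\\ 2\langle(x-y)-\theta(y-w),x\rangle\ge\Phi(x,y)-\Phi(y,w)+(1-3\theta)\|x-y\|^2.\end{gathered}\tag{7}$$
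Indeed, the differences between the two sides are $\theta\|2x-y\|^2$ and $\theta\|x-2y+w\|^2$.

Finally, if $\{\mu_n\}$ is positive and nonincreasing, summation by parts gives
$$\sum_{n=p}^{k}t_n\ge-\zeta\ \text{ for all }p\le k\le N\quad\Longrightarrow\quad\sum_{n=p}^N\mu_nt_n\ge-\mu_p\zeta.\tag{8}$$

## 3 Algorithm and conditions

We work under the following conditions.

**(C1)** $C$ is nonempty, closed and convex, and $S\ne\emptyset$.

**(C2)** $A:H\to H$ is Lipschitz on bounded sets. For every bounded $Y\subset C$ there is $r>0$ such that $A$ is pseudomonotone on $Y+B(0,r)$.

**(C3)** $A$ is demiclosed at zero on $C$: if $x_k\in C$, $x_k\rightharpoonup x$ and $Ax_k\to0$, then $Ax=0$.

**(C4)** $\delta,\varepsilon>0$, $\ 0\le\theta<\frac{\delta}{2\delta+1}$, $\ 2\delta^2(1-3\theta)>\delta-\theta+2\delta\theta$, and $0<\eta<\bar\eta$, where
$$\bar\eta=\frac1{2\delta^2}\min\Big\{\frac{\delta-\theta-2\delta\theta}{\varepsilon^2+\varepsilon+1},\ \frac{\varepsilon(\delta-\theta)}{\varepsilon+1},\ \frac{2\delta^2(1-3\theta)-\delta+\theta-2\delta\theta}{\varepsilon^2+\varepsilon+1},\ \frac{\varepsilon(2\delta^2(1-3\theta)-\delta+\theta)}{\varepsilon+1}\Big\}.$$

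Condition (C4) is the parameter condition of [8, Theorem 1] without the requirement $\delta>1$. It implies $\theta<1/3$, and it allows the choice $\delta=1$, $\theta=0$ of (3).

**Remark 1** Condition (C3) holds in finite dimensions by continuity. It also follows from the sequential weak continuity assumed in [11, 12].

A monotone Lipschitz operator satisfies (C2) and (C3). For (C3), pass to the limit in $\langle Ay-Ax_k,y-x_k\rangle\ge0$ and apply Lemma 1 with $U=H$.

Condition (C2) also holds if $A$ is quasimonotone on $H$, is Lipschitz on bounded sets, satisfies (C3) and has no zero in $C$. In that case $\inf_Y\|A\|>0$ for bounded $Y\subset C$, so $A$ has no zero in some $Y+B(0,r)$. If $Ax\ne0$ and $\langle Ax,y-x\rangle\ge0$, apply quasimonotonicity to $x$ and $y+tAx$ and let $t\downarrow0$.

The following is Algorithm 1 of [8], without its stopping test.

> **Algorithm 1** Projected reflected gradient method with adaptive step size.
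>
> **Initialization.** Choose $\mu_0>0$ and starting points $u_0\in C$ and $v_{-1},v_0,\omega_0\in H$. Set $n=0$.
>
> **Step 1.** Compute $u_{n+1},v_{n+1},\omega_{n+1}$ by (4).
>
> **Step 2.** With $\rho_n=(\varepsilon+1)\|u_n-v_{n-1}\|^2+\frac{\varepsilon+1}{\varepsilon}\|u_n-v_n\|^2+\varepsilon^2\|u_{n+1}-v_n\|^2$, put
> $$\mu_{n+1}=\min\Big\{\mu_n,\ \frac{\eta\rho_n}{\langle Av_n-Av_{n-1},v_n-u_{n+1}\rangle}\Big\}\tag{9}$$
> if the denominator is positive, and $\mu_{n+1}=\mu_n$ otherwise.
>
> **Step 3.** Increase $n$ by one and return to Step 1.

**Remark 2** As observed in [8], $\rho_n\ge\|v_n-v_{n-1}\|^2+\varepsilon^2\|u_{n+1}-v_n\|^2\ge2\varepsilon\|v_n-v_{n-1}\|\,\|u_{n+1}-v_n\|$. Hence, if $A$ is $L$-Lipschitz on a set containing $v_{-1},\dots,v_n$, then
$$\mu_0\ge\mu_1\ge\dots\ge\mu_{n+1}\ge\min\{\mu_0,2\varepsilon\eta/L\}.\tag{10}$$

For $n\ge1$ put
$$d_n=u_n-u_{n-1},\qquad b_n=u_n-\omega_{n-1},\qquad f_n=u_n-v_{n-1}.$$
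For $n\ge2$ we have $b_n=d_n-\theta d_{n-1}$ and $f_n=d_n-\delta d_{n-1}$. The projection in (4) is characterized by
$$\langle b_n+\mu_{n-1}Av_{n-1},\,u-u_n\rangle\ge0\qquad\forall u\in C,\ n\ge1.\tag{11}$$

## 4 Convergence results

Throughout this section (C1)–(C4) hold and the sequences are generated by Algorithm 1.

### 4.1 Weak convergence

The first lemma is the part of [8, Lemma 5] that does not use monotonicity. We include the proof. For $z\in C$ put
$$q_n=\frac{\mu_n}{\mu_{n-1}},\qquad\tau_n=\frac{\theta q_n}{\delta}+\frac{2\eta(\varepsilon+1)}{q_{n+1}},\qquad E_n=\Phi(u_n-z,u_{n-1}-z)+\tau_n\|f_n\|^2.$$
By (7), $E_n\ge\frac13\|u_n-z\|^2$.

**Lemma 4** *There are $c_0>0$ and $q_*\in(0,1)$, depending only on $\delta,\theta,\varepsilon,\eta$, such that*
$$E_{n+1}+c_0\|d_{n+1}\|^2+2\mu_ng(v_n)\le E_n\tag{12}$$
*for all $z\in C$ and all $n\ge2$ with $q_n,q_{n+1},q_{n+2}\ge q_*$.*

*Proof* Add (11) with $u=u_{n+1}$ to $\delta$ times (11) with $u=u_{n-1}$. This gives $\langle b_n+\mu_{n-1}Av_{n-1},f_{n+1}\rangle\ge0$. Now write
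$$g(v_n)=\langle Av_n,u_{n+1}-z\rangle-\langle Av_{n-1},f_{n+1}\rangle+\langle Av_n-Av_{n-1},v_n-u_{n+1}\rangle.$$
Using (11) at index $n+1$ for the first term and (9) for the last, we obtain
$$\mu_ng(v_n)\le-\langle b_{n+1},u_{n+1}-z\rangle+q_n\langle b_n,f_{n+1}\rangle+\eta\rho_n/q_{n+1}.$$

Let $a=(\delta-\theta)/\delta^2$. Since $b_n=a\delta d_n+(\theta/\delta)f_n$ and $d_{n+1}=\delta d_n+f_{n+1}$,
$$2\langle b_n,f_{n+1}\rangle\le a\big(\|d_{n+1}\|^2-\|\delta d_n\|^2-\|f_{n+1}\|^2\big)+\frac\theta\delta\big(\|f_n\|^2+\|f_{n+1}\|^2\big).$$
Together with (7), this yields
$$E_{n+1}-E_n+2\mu_ng(v_n)\le-(1-3\theta-aq_n)\|d_{n+1}\|^2-\alpha_n\|f_{n+1}\|^2-\beta_n\|\delta d_n\|^2,$$
where
$$\alpha_n=\Big(a-\frac\theta\delta\Big)q_n-\frac{2\eta\varepsilon^2}{q_{n+1}}-\tau_{n+1},\qquad\beta_n=aq_n-\frac{2\eta(\varepsilon+1)}{\varepsilon q_{n+1}}.$$

When $q_n=q_{n+1}=q_{n+2}=1$, the four bounds on $\eta$ in (C4) say exactly that
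$$\alpha_n>0,\qquad\beta_n>0,\qquad1-3\theta-a+\tfrac12\alpha_n>0,\qquad1-3\theta-a+\tfrac12\beta_n>0.$$
Since $\|f_{n+1}\|^2+\|\delta d_n\|^2\ge\frac12\|d_{n+1}\|^2$, the lemma follows by continuity in the three ratios. ∎

The next lemma replaces (5). Part (i) shows that the loss caused by infeasibility is of second order in the increments. Part (ii) shows that for small steps the loss is an arbitrarily small fraction of the dissipation in (12), up to boundary terms.

**Lemma 5** *Let $z\in S$, $R>0$ and $0<m\le\|Az\|$. There are $r_0,K>0$, and for each $\nu>0$ there are $\hat\mu(\nu),\hat K(\nu)>0$, all independent of the starting points, of $\mu_0$ and of the indices $p,N$ below, with the following property. Suppose that $3\le p\le N$ and*
$$s:=\max_{p-2\le n\le N}\|d_n\|\le r_0,\qquad\max_{p-2\le n\le N}\|u_n-z\|\le R,\qquad\min_{p\le n\le N}\|Av_n\|\ge m.$$

*(i) Then*
$$\sum_{n=p}^Ng(v_n)\ge-Kh(u_{p-1})-K\Big(1+\frac1{\mu_N}\Big)\sum_{n=p-2}^N\|d_n\|^2.\tag{13}$$

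*(ii) If also $\mu_0=\dots=\mu_N=\mu\le\hat\mu(\nu)$, then*
$$\mu\sum_{n=p}^Ng(v_n)\ge-K\mu\,h(u_{p-1})-\hat K(\nu)s^2-\nu\sum_{n=p}^N\|d_n\|^2.\tag{14}$$

*Proof* Choose $r>0$ such that $A$ is pseudomonotone on the bounded convex set
$$V=(C\cap B(z,R))+B(0,2r),$$
and let $L$ be a Lipschitz constant of $A$ on $V$. The functions $g,h$ are bounded and Lipschitz on $V$. Put $r_0=r/\delta$. Then $B(v_n,r)\subset V$ for $p-2\le n\le N$.

In this proof $K$ denotes constants that depend only on $A,V,z,r,m,\delta,\theta$ and may change from line to line. Write $g_n=g(v_n)$ and $h_n=h(v_n)$, and set
$$\kappa=1+\frac1{2\delta},\qquad\sigma=\sqrt\kappa-1.$$

*Step 1: comparison of $g$ and $h$.* Apply Lemma 2 to $(x,y)=(z,v_n)$ when $h_n\ge0$, and to $(x,y)=(v_n,z)$ when $g_n<0$. In both cases $\|Ay\|\ge m$, and the numerator and denominator in Lemma 2 are bounded above. Hence there is a constant $\Lambda\ge1$, with the same dependence as $K$, such that
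$$g_n\ge\Lambda^{-1}h_n^+-\Lambda h_n^-\qquad(p\le n\le N).\tag{15}$$

Also $h_n=(1+\delta)h(u_n)-\delta h(u_{n-1})$, so $h_n^-\le\delta h(u_{n-1})$. Therefore
$$h_n^+-\kappa h_n^-=h_n-\frac{h_n^-}{2\delta}\ge\tfrac12h(u_n)+\big(\delta+\tfrac12\big)\big(h(u_n)-h(u_{n-1})\big).\tag{16}$$

*Step 2: windows.* Let $J=\lceil(2\delta+1)\Lambda^2\rceil$. Choose a residue class modulo $J$ such that the sum of $h(u_{n-1})$ over its members $n\in(p,N]$ is at most $J^{-1}\sum_{n=p}^Nh(u_n)$. Partition $\{p,\dots,N\}$ into intervals, called *windows*, that begin at $p$ and at these members. Each window has at most $J$ elements.

For a window $I$ define
$$\psi_I=\min\big(\{\Lambda\}\cup\{g_j/h_j:\ j\in I,\ h_j>0\}\big),\qquad e_I=\max_{k\in I}\big(g_k+\kappa\psi_Ih_k^-\big)^-.$$
By (15), $\psi_I\in[\Lambda^{-1},\Lambda]$. By definition, $g_k\ge\psi_I(h_k^+-\kappa h_k^-)-e_I$ for $k\in I$. If $I$ begins at $i$, then (16) gives
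$$\sum_{k\in I}g_k\ge\frac1{2\Lambda}\sum_{k\in I}h(u_k)-\big(\delta+\tfrac12\big)\Lambda h(u_{i-1})-Je_I.$$

Sum over all windows. By the choice of $J$ and of the residue class, the positive terms absorb all the terms containing $h(u_{i-1})$ with $i>p$. Thus
$$\sum_{n=p}^Ng_n\ge-\big(\delta+\tfrac12\big)\Lambda h(u_{p-1})-J\sum_Ie_I.\tag{17}$$

*Step 3: the defects $e_I$ are of second order.* Use (11) at index $n$ with $u=u_{n-1}$, and at index $n-1$ with $u=u_n$:
$$\mu_{n-1}\langle Av_{n-1},d_n\rangle\le-\langle b_n,d_n\rangle,\qquad\mu_{n-2}\langle Av_{n-2},d_n\rangle\ge-\langle b_{n-1},d_n\rangle.\tag{18}$$
For $1\le k<j$ we also have
$$v_j-v_k=\sum_{n=k+1}^jd_n+\delta(d_j-d_k).\tag{19}$$

For any interval $I=\{i,\dots,i'\}\subset\{p,\dots,N\}$ put $s_I=\max_{i-2\le n\le i'}\|d_n\|$. If $I$ is a window, (19) gives $\|v_j-v_k\|\le Ks_I$ for $i-2\le j,k\le i'$. Then (18) and Lipschitz continuity give
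$$|\langle Av_j,d_n\rangle|\le K(1+1/\mu_N)s_I^2\qquad(j,n\in I).$$
Using (19) again,
$$\Delta_I:=\max_{j,k\in I}\big(|\langle Av_j,v_k-v_j\rangle|+L\|v_k-v_j\|^2\big)\le K(1+1/\mu_N)s_I^2.$$

We claim that $e_I\le K\Delta_I$. If $\psi_I=\Lambda$, then $e_I=0$ by (15). Otherwise $\psi_I=g_j/h_j$ for some $j\in I$ with $h_j>0$. Put $t=(1+4/\sigma)\Delta_I/m$. If $t>r$ or $Lt^2>\Delta_I$, then $\Delta_I$ exceeds a fixed positive constant, and the claim follows from $e_I\le\sup_V|g|$.

In the remaining case, let $k\in I$ and $y=v_k+tAv_j/\|Av_j\|\in V$. Then
$$\langle Av_j,y-v_j\rangle\ge tm-\Delta_I=4\Delta_I/\sigma,\qquad L\|y-v_j\|^2\le2\Delta_I+2Lt^2\le4\Delta_I.$$
Lemma 3 with $x=v_j$ gives $g(y)+\kappa\psi_Ih(y)^-\ge0$. The function $g+\kappa\psi_Ih^-$ is $K$-Lipschitz on $V$, and $\|y-v_k\|=t$. Hence $e_I\le Kt$, which proves the claim. We conclude that
$$e_I\le K(1+1/\mu_N)s_I^2.\tag{20}$$
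Each $d_n$ enters the definition of $s_I$ for at most three windows, so (17) and (20) prove (i).

*Step 4: straight blocks contain few defects.* From now on the step size is a constant $\mu\le1$. Fix an integer $T\ge1$; the constants $K$ will not depend on it. Assume that
$$3\mu L(1+2\delta)^2(TJ+1)\le\min\{\sigma,\tfrac12\}.\tag{21}$$
Group consecutive windows into *blocks* of $T$ windows, the last block possibly having fewer. Every block has at most $TJ$ elements, and every block but the last has at least $T$.

For a block $Q=\{i,\dots,i'\}$ put
$$o_Q=\sum_{n=i-1}^{i'}\|d_n-d_{n-1}\|.$$
With $\xi=1/(3+6\delta)$, call $Q$ *straight* if $o_Q<\xi s_Q/4$.

Let $Q$ be straight. Each of $d_{i-2},\dots,d_{i'}$ is within distance $o_Q$ of the longest of them, whose norm is $s_Q$. Hence, for $n\in Q$, we have $\|d_n\|\ge s_Q/2$, and both $\langle b_n,d_n\rangle$ and $\langle b_{n-1},d_n\rangle$ differ from $(1-\theta)s_Q^2$ by at most $2o_Qs_Q\le\xi s_Q^2/2$. By (19),
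$$\|v_j-v_k\|\le(1+2\delta)|j-k|s_Q\qquad(i-2\le j,k\le i').$$
So (18) and (21) give
$$\big|\mu\langle Av_j,d_n\rangle+(1-\theta)s_Q^2\big|\le\xi s_Q^2\qquad(j,n\in Q).$$
For $k<j$ in $Q$, it follows from (19), $\theta<1/3$ and (21) that
$$\begin{aligned}\mu\langle Av_j,v_k-v_j\rangle&\ge\big[(j-k)(1-\theta-\xi)-2\delta\xi\big]s_Q^2\\&\ge\tfrac13(j-k)s_Q^2\ \ge\ \frac{\mu L}{\sigma}\|v_k-v_j\|^2.\end{aligned}$$
Thus Lemma 3 applies to $x=v_j$ and $y=v_k$ whenever $k<j$ lie in $Q$ and $h_j>0$.

Let $I\subset Q$ be a window with $e_I>0$, and let $I'\subset Q$ be any later window. Some $k\in I$ satisfies $g_k<-\kappa\psi_Ih_k^-$. By (15), $h_k<0$ and
$$\kappa\psi_I<g_k/h_k\le\Lambda.$$
Lemma 3 gives $g_k/h_k\le\sqrt\kappa\,g_j/h_j$ for every $j\in I'$ with $h_j>0$. Consequently $\psi_{I'}\ge\sqrt\kappa\,\psi_I$.

All the numbers $\psi_I$ lie in $[\Lambda^{-1},\Lambda]$. Hence at most $1+4\log\Lambda/\log\kappa$ windows of $Q$ have $e_I>0$, however large $T$ is. By (20),
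$$\mu\sum_{I\subset Q}e_I\le Ks_Q^2.\tag{22}$$
Here $s_Q^2\le\frac4T\sum_{n\in Q}\|d_n\|^2$ unless $Q$ is the last block, for which we use $s_Q\le s$.

*Step 5: the other blocks.* If $Q$ is not straight, then $s_Q\le4o_Q/\xi$. By (20) and the Cauchy–Schwarz inequality,
$$\mu\sum_{I\subset Q}e_I\le KTs_Q^2\le KT^2\sum_{n=i-1}^{i'}\|d_n-d_{n-1}\|^2.\tag{23}$$

Combining the two inequalities in (18) gives, for $p\le n\le N$,
$$\langle b_n-b_{n-1},d_n\rangle\le\mu L\|v_{n-1}-v_{n-2}\|\,\|d_n\|\le K\mu\big(\|d_n\|^2+\|d_{n-1}\|^2+\|d_{n-2}\|^2\big).$$
Apply (7) with $(x,y,w)=(d_n,d_{n-1},d_{n-2})$ and sum. Since $\Phi\ge0$, $\theta<1/3$ and $\|d_{p-1}-d_{p-2}\|\le2s$, we obtain
$$\sum_{n=p-1}^N\|d_n-d_{n-1}\|^2\le Ks^2+K\mu\sum_{n=p}^N\|d_n\|^2.$$

Each index occurs on the right of (23) for at most two blocks. Summing (22) and (23) over the blocks therefore gives
$$\mu J\sum_Ie_I\le KT^2s^2+K\Big(\frac1T+T^2\mu\Big)\sum_{n=p}^N\|d_n\|^2.$$
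Given $\nu$, first choose $T$ with $K/T\le\nu/2$. Then choose $\hat\mu(\nu)\le1$ satisfying (21) and $KT^2\hat\mu(\nu)\le\nu/2$. Now (17) proves (ii). ∎

To state the main theorem, put
$$\Theta_n=\|u_n-u_0\|^2+\sum_{k=1}^n\|u_k-u_{k-1}\|^2,\qquad\Theta=\sup_n\Theta_n.$$

**Theorem 1** *Suppose that (C1)–(C4) hold, and let $\{u_n\}$ be generated by Algorithm 1.*

*(i) If $\Theta<\infty$, then $\inf_n\mu_n>0$ and $\{u_n\}$ converges weakly to a point of $S$.*

*(ii) For every bounded set $X\subset H$ there are $\bar\mu>0$ and $\Gamma<\infty$ with the following property. If the starting points lie in $X$ and $\mu_0\le\bar\mu$, then the step size stays constant and $\Theta\le\Gamma$. In particular, $\{u_n\}$ converges weakly to a point of $S$.*

*(iii) Suppose that $A$ is Lipschitz on $H$, and is either monotone on $H$, or pseudomonotone on $H$ with a zero in $C$. Then $\Theta<\infty$ for all starting points and all $\mu_0>0$.*

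*Proof* (i) The sequences $\{u_n\}$ and $\{v_n\}$ are bounded, and $d_n,b_n,f_n\to0$. By (10), $\mu_n$ decreases to a positive limit. Hence $q_n\to1$, and (12) holds for all large $n$. For every $z\in C$,
$$E_n-(1-\theta)\|u_n-z\|^2\to0.\tag{24}$$
Also $Av_n-Au_n\to0$ and $Av_{n-1}-Au_n\to0$. By (11), $\liminf_n\langle Au_n,u-u_n\rangle\ge0$ for every $u\in C$.

*Weak cluster points are solutions.* We argue as in [11]. Let $u_{n_k}\rightharpoonup x$, so that $x\in C$. If $\liminf_k\|Au_{n_k}\|=0$, then $Ax=0$ by (C3). Otherwise, given $u\in C$, there are $t_k\to0$ such that $y_k=u+t_kAu_{n_k}$ satisfies $\langle Au_{n_k},y_k-u_{n_k}\rangle\ge0$. Since $y_k\to u$, (C2) gives $\langle Ay_k,y_k-u_{n_k}\rangle\ge0$ for large $k$. In the limit, $\langle Au,u-x\rangle\ge0$. By Lemma 1, $x\in S$.

*A Fejér property on intervals.* Let $u_{p_k}\rightharpoonup z$ and $N_k\ge p_k$. Suppose that $Az=0$, or that there is $m>0$ with $\|Av_n\|\ge m$ for $p_k\le n\le N_k$ and all large $k$. We claim that
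$$\limsup_{k\to\infty}\big(\|u_{N_k}-z\|^2-\|u_{p_k}-z\|^2\big)\le0.\tag{25}$$

If $Az=0$, then (C2) gives $g(v_n)\ge0$ for large $n$. By (12) and (24), the whole sequence $\|u_n-z\|$ converges, and (25) follows.

If $Az\ne0$, decrease $m$ so that $m\le\|Az\|$. We have $z\in S$, $h(u_{p_k-1})\to h(z)=0$ and $\sum\|d_n\|^2<\infty$. So (13) gives numbers $\zeta_k\ge0$ tending to zero with
$$\sum_{n=p_k}^Ng(v_n)\ge-\zeta_k\qquad(p_k\le N\le N_k).$$
By (8) and (12), $E_{N_k}\le E_{p_k}+2\mu_0\zeta_k$ for large $k$. Now (24) gives (25).

*Uniqueness of the cluster point.* Let $z,z'$ be weak cluster points. Suppose first that $\liminf_n\|Av_n\|>0$, or that $Az=Az'=0$. Choose indices $p_k\le p_k'\le p_{k+1}$ with
$$u_{p_k}\rightharpoonup z,\qquad u_{p_k'}\rightharpoonup z',\qquad\|u_{p_k}-z\|^2\to\ell,\qquad\|u_{p_k'}-z'\|^2\to\ell'.$$
As in Opial's argument, two applications of (25) give $\ell'+\|z-z'\|^2\le\ell$ and $\ell+\|z-z'\|^2\le\ell'$. Hence $z=z'$.

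It remains to treat $\liminf_n\|Av_n\|=0$. By (C3), some weak cluster point $z_0$ is a zero of $A$. By what we have just proved, it is the only such cluster point, and $\|u_n-z_0\|$ converges. Suppose that $u_{p_k}\rightharpoonup z\ne z_0$, and put
$$\chi_n=\frac{\langle u_n-z_0,z-z_0\rangle}{\|z-z_0\|^2}.$$
Then $\chi_{p_k}\to1$, $\chi_{n+1}-\chi_n\to0$, and a subsequence of $\{\chi_n\}$ tends to $0$. For large $k$, let $N_k$ be the largest index such that $\chi_n\ge\frac12$ for $p_k\le n\le N_k$. It is finite, and $\chi_{N_k}\to\frac12$.

For large $k$, the numbers $\|Av_n\|$ are bounded away from zero on these intervals. Otherwise (C3) would produce a weak cluster point that is a zero of $A$ and differs from $z_0$. So (25) applies. However,
$$\|u_n-z\|^2=\|u_n-z_0\|^2+(1-2\chi_n)\|z-z_0\|^2,$$
so the difference in (25) tends to $\|z-z_0\|^2>0$. This contradiction proves (i).

(ii) Fix $z\in S$, taking a zero of $A$ if there is one in $C$. Choose $D>0$ with $X\subset B(z,D)$, and put $R=9D$. On $W=B(z,(2+2\delta)R)$, let $L$ be a Lipschitz constant of $A$ and let $M>0$ be a bound for $\|A\|$.

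If $Az\ne0$, then $A$ has no zero in $C$. By (C3) and weak compactness, there is $m>0$ with $\|Au\|\ge2m$ on $C\cap B(z,R)$. In this case take the constants of Lemma 5 for $z,R,m$ and $\nu=c_0/4$.

We choose, in this order, a small $s_0>0$, an integer $p\ge3$ with $2D\cdot3^{3-p}\le s_0/2$, and a small $\bar\mu>0$ with
$$2M\bar\mu\le\min\{s_0/2,\ D/p\},\qquad\bar\mu\le2\varepsilon\eta/L.$$
The further smallness requirements below involve only the constants fixed in the two preceding paragraphs.

Let $\mu_0\le\bar\mu$, and suppose that $u_0,\dots,u_N\in B(z,R)$. Then $v_{-1},\dots,v_N\in W$. Nonexpansiveness of $P_C$ gives $\|d_1\|\le2D+\mu_0M$ and $\|d_{n+1}\|\le\theta\|d_n\|+\mu_0M$ for $1\le n\le N$. Hence
$$\|d_n\|\le2D\cdot3^{1-n}+2\mu_0M\qquad(1\le n\le N+1).\tag{26}$$
In particular $v_{N+1}\in W$. By (10), $\mu_0=\dots=\mu_{N+2}$, so (12) holds for $2\le n\le N$.

By induction, (26) gives $\sum_{n=1}^p\|d_n\|\le4D$ and $\|u_n-z\|\le5D$ for $n\le p$. Now let $N\ge p$. By (26), $\|d_n\|\le s_0$ for $p-2\le n\le N$. If $s_0$ is small, then $E_p\le26D^2$. We claim that, for small $s_0$ and $\bar\mu$,
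$$-2\mu_0\sum_{n=p}^Ng(v_n)\le D^2+\frac{c_0}2\sum_{n=p+1}^N\|d_n\|^2.\tag{27}$$

If $Az=0$ and $s_0$ is small, (C2) makes each $g(v_n)$ in the sum nonnegative. If $Az\ne0$, we require
$$s_0\le r_0,\qquad L\delta s_0\le m,\qquad\big(2\hat K(\nu)+\tfrac{c_0}2\big)s_0^2\le\tfrac12D^2,$$
$$\bar\mu\le\hat\mu(\nu),\qquad10K\bar\mu D\|Az\|\le\tfrac12D^2.$$
Then $\|Av_n\|\ge m$ for $p\le n\le N$, and (14) gives (27).

Summing (12) from $p$ to $N$ and using (27), we obtain
$$\frac13\|u_{N+1}-z\|^2+\frac{c_0}2\sum_{n=p+1}^{N+1}\|d_n\|^2\le27D^2.$$
Thus $u_{N+1}\in B(z,R)$, and by induction these estimates hold for every $N\ge p$. It follows that $\Theta\le\Gamma:=(116+54/c_0)D^2$.

(iii) By (10), inequality (12) holds for all $n$ from some index $p$ on. If $A$ is pseudomonotone on $H$ and $z\in C$ is a zero, then $g\ge0$ on $H$. If $A$ is monotone and $z\in S$, then (5) gives $\sum_{n=p}^Ng(v_n)\ge-\delta h(u_{p-1})$ for all $N\ge p$. In both cases (8) and (12) show that $\{E_n\}$ is bounded and $\sum\|d_n\|^2<\infty$. ∎

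**Remark 3** By Remark 1, parts (i) and (iii) contain [8, Theorem 1]. With $\delta=1$ and $\theta=0$, part (ii) proves weak convergence of (3) under (C1)–(C3) for all sufficiently small constant step sizes.

There is also a residual rate. If $\Theta<\infty$ and $L$ is a Lipschitz constant on a ball containing all $u_n$ and $v_n$, then (11) gives
$$\|u_n-P_C(u_n-Au_n)\|\le\|b_n\|/\mu_{n-1}+L\|f_n\|.$$
These residuals are square summable, so the smallest of the first $n$ is $o(n^{-1/2})$.

### 4.2 Linear convergence

**Theorem 2** *Suppose that (C1)–(C4) hold and that $A$ is $\gamma$-strongly pseudomonotone on $C$. If $\Theta<\infty$, in particular in cases (ii) and (iii) of Theorem 1, then $\{u_n\}$ converges R-linearly to the unique solution of (1).*

*Proof* Strong pseudomonotonicity gives $S=\{z\}$. In this proof $K$ denotes constants independent of the indices. Put $\pi_n=\|d_n\|+\|d_{n-1}\|$. From (11) with $u=z$, Lipschitz continuity and $\inf_n\mu_n>0$, we get
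$$\gamma\|u_n-z\|^2\le g(u_n)\le K\pi_n\|u_n-z\|\qquad(n\ge2).$$
Since $h(u_n)\le g(u_n)+K\|u_n-z\|^2$, it follows that
$$\|u_n-z\|\le K\pi_n,\qquad h(u_n)\le K\pi_n^2,\qquad E_n\le K\pi_n^2.\tag{28}$$
In particular $u_n\to z$ and $v_n\to z$.

If $Az=0$, then $g(v_n)\ge0$ for large $n$. Suppose that $Az\ne0$, and let $\kappa=1+1/(2\delta)$. Choose $r>0$ so small that $A$ is pseudomonotone and $L$-Lipschitz on $B(z,2r)$ with $\|Az\|+Lr<\sqrt\kappa\,\|Az\|$. Since $v_n\to z$, Lemma 2 shows that (15) holds for all large $n$ with $\Lambda=\sqrt\kappa$. By (16),
$$g(v_n)\ge\kappa^{-1/2}\big(\delta+\tfrac12\big)\big(h(u_n)-h(u_{n-1})\big).$$

In both cases (8) gives $\sum_{n=p}^N\mu_ng(v_n)\ge-Kh(u_{p-1})$ for all large $p$ and all $N\ge p$. Put $\Sigma_p=\sum_{n>p}\|d_n\|^2$. Summing (12) and using (28), we find
$$c_0\Sigma_p\le E_p+Kh(u_{p-1})\le K(\Sigma_{p-3}-\Sigma_p).$$
Thus $\Sigma_p\le\frac K{K+c_0}\Sigma_{p-3}$ for all large $p$. Hence $\pi_n\to0$ R-linearly, and (28) completes the proof. ∎

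**Remark 4** For strongly monotone Lipschitz operators, Theorem 2 holds for every $\mu_0>0$ and all parameters in (C4). The requirement $\theta<\min\{2\mu_0\gamma\delta,\,4\varepsilon\eta\gamma\delta/L\}$ and the additional bounds on $\eta$ in [8, Theorem 2] are therefore unnecessary.

## 5 Modified algorithm

The threshold $\bar\mu$ is unknown in practice, but $\Theta_n$ is computable. Theorem 1 therefore allows us to apply the standard doubling device.

> **Algorithm 2** Projected reflected gradient method with restarts.
>
> **Initialization.** Choose $x_0\in C$ and any $\lambda,\Gamma_0,\varrho>0$. Set $j=0$.
>
> **Step 1.** Run Algorithm 1 with all starting points equal to $x_j$ and with $\mu_0=2^{-j}\lambda$, for as long as $\Theta_n\le2^j\Gamma_0$.
>
> **Step 2.** If this test fails at an index $n$, let $x_{j+1}$ be the point of $[x_0,u_n]\cap B(x_0,\varrho)$ nearest to $u_n$. Increase $j$ by one and return to Step 1.

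The point $x_{j+1}$ is given by an explicit formula and lies in $C$ by convexity. Each iteration still uses one projection onto $C$ and one value of $A$.

**Theorem 3** *Suppose that (C1)–(C4) hold. For every $x_0\in C$ and all $\lambda,\Gamma_0,\varrho>0$, Algorithm 2 restarts only finitely often. Its step sizes are bounded away from zero, and its iterates converge weakly to a point of $S$. If $A$ is also strongly pseudomonotone on $C$, the convergence is R-linear.*

*Proof* Take $\bar\mu$ and $\Gamma$ from Theorem 1(ii) for $X=B(x_0,\varrho)$. All runs start in $X$. A run with $2^{-j}\lambda\le\bar\mu$ and $2^j\Gamma_0\ge\Gamma$ is never interrupted, so there is a last run. That run passes the test at every index, and hence has $\Theta<\infty$. Theorem 1(i) and Theorem 2 apply to it. ∎

**Remark 5** The last run need not have a step size below $\bar\mu$, because Theorem 1(i) holds for every $\mu_0$. If $A$ is monotone and Lipschitz, Theorem 1(iii) shows that no restart occurs when $\Gamma_0$ is large enough.

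## 6 A counterexample

We show that the restriction on $\mu_0$ in Theorem 1(ii) cannot be omitted.

**Example 1** *There are a triangle $C\subset\mathbb R^2$, a Lipschitz and strongly pseudomonotone operator $A$ on $\mathbb R^2$, and parameters satisfying (C4) with $\delta>1$, for which Algorithm 1 with $\mu_0=1$ has an orbit of period four.*

Take $\theta=0$, $\varepsilon=3/4$ and $\delta>1$. Then $\bar\eta=3/(14\delta)$, and we put $\eta=0.99\,\bar\eta$. We first fix a small $t>0$ and then take $\delta$ large. Let
$$C=\{(x,y):\ 0\le3y\le5tx,\ x\le7\}.$$
With indices modulo $4$, define the points
$$u_1=(6,10t),\qquad u_2=(7,0),\qquad u_3=(7,3.5t),\qquad u_4=(0,0)$$
of $C$. Put $d_n=u_n-u_{n-1}$, $v_n=u_n+\delta d_n$, and
$$a_1=-d_2+(0,1/t),\qquad a_2=-d_3,\qquad a_3=-d_4,\qquad a_4=-d_1+(20,-12/t).$$
The vectors $(0,-1/t)$ and $(-20,12/t)$ are outer normals to $C$ at $u_2$ and $u_1$, respectively. Hence $u_{n+1}=P_C(u_n-a_n)$ for all $n$. Direct computation gives
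$$\big(\langle a_n,d_k\rangle\big)_{n,k=1}^4=\begin{pmatrix}4&-11&3.5&3.5\\-35t^2&35t^2&-12.25t^2&12.25t^2\\42&7&0&-49\\-36&134&-42&-56\end{pmatrix},\tag{29}$$
where the second row is exact and the other entries are given up to $O(t^2)$.

*The step-size test.* As $\delta\to\infty$,
$$\delta^{-1}\langle a_n-a_{n-1},v_n-u_{n+1}\rangle\to\langle a_n-a_{n-1},d_n\rangle,$$
$$\delta^{-1}\eta\rho_n\to0.99\cdot\tfrac3{14}\Big(\tfrac74\|d_{n-1}\|^2+\tfrac{139}{48}\|d_n\|^2\Big)\ge0.37\|d_{n-1}\|^2+0.61\|d_n\|^2.$$
Up to $O(t^2)$, the values are as follows.

| $n$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\langle a_n-a_{n-1},d_n\rangle$ | 40 | 11 | 0 | −7 |
| $0.37\lVert d_{n-1}\rVert^2+0.61\lVert d_n\rVert^2$ | 40.09 | 13.93 | 0.37 | 29.89 |

Thus, for small $t$ and then large $\delta$,
$$\langle a_n-a_{n-1},v_n-u_{n+1}\rangle<\eta\rho_n\qquad\text{for all }n.\tag{30}$$

*The operator.* In (29), each diagonal entry exceeds the entries to its right. So, again for small $t$ and then large $\delta$,
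$$\langle a_n,v_n-v_k\rangle>0\qquad(1\le n<k\le4).$$
Put $w_4=1$, and choose $w_3,w_2,w_1>0$ successively so large that $\langle w_na_n-w_ka_k,v_n-v_k\rangle>0$ for $1\le n<k\le4$.

For small $\lambda>0$, the map $v_n\mapsto v_n-\lambda w_na_n$ is then a strict contraction on four points. Kirszbraun's theorem [17] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Let $G$ be such an extension. Then $F=(\mathrm{Id}-G)/\lambda$ is Lipschitz and strongly monotone, and $Fv_n=w_na_n$.

Choose a positive Lipschitz function $\phi$ that equals $1$ outside a bounded set and satisfies $\phi(v_n)=1/w_n$. The operator $A=\phi F$ is Lipschitz. It is strongly pseudomonotone because $\inf\phi>0$, and $Av_n=a_n$. By Lemma 1, $S\ne\emptyset$, so (C1)–(C4) hold.

Start Algorithm 1 with $u_0=\omega_0=u_4$, $v_0=v_4$, $v_{-1}=v_3$ and $\mu_0=1$. By (30), the step size remains $1$, and the iterates cycle through $u_1,u_2,u_3,u_4$ forever. ∎

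## 7 Conclusions

We extended the weak convergence theorem of Zhou, Cai, Tan and Dong to solvable problems whose operator is pseudomonotone near the feasible set, Lipschitz on bounded sets and demiclosed at zero. Their algorithm converges when the initial step size is small enough, and the restarted algorithm converges for every initial step size. Under strong pseudomonotonicity on the feasible set, the convergence in both cases is R-linear.

Example 1 shows that the adaptive rule alone does not guarantee convergence in this class. Our threshold $\bar\mu$ is not optimized, and it depends on more than a Lipschitz constant: when $A$ has no zero in $C$, it involves a lower bound for $\|A\|$ on a bounded part of $C$. We have not determined whether a threshold $c/L$, with $c$ depending only on the parameters of the method, suffices for all pseudomonotone $L$-Lipschitz operators satisfying (C1) and (C3).
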